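# On Invariance Barriers in Constrained Nonlinear Systems without Finite Determination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximal robust positively invariant set of a forward complete $C^1$ system with a bounded disturbance and regular $C^1$ state constraints. The known description of its invariance barrier assumes convex velocity sets and finite determination. Admitting relaxed disturbances, we remove both assumptions and find conditions at infinity for barriers that never meet the constraints. If the part of the boundary that can be approached from a barrier point is bounded, it contains a point of ultimate tangentiality or a recurrent extremal whose adjoint has nonpositive growth rate. Moreover, for almost every amplitude of an affine disturbance term, an integrability condition on the adjoint holds from a dense set of the barrier points adjacent to the interior. A planar example shows that exceptional amplitudes occur.

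*Keywords:* invariant sets, barriers, maximum principle, transversality at infinity

## 1. Introduction

Whether a state is safe for all time and all disturbances is a question of set invariance [1]. The safe states form the *maximal robust positively invariant set* (MRPI), whose computation is well developed for linear discrete-time systems [2]. For nonlinear continuous-time systems, Esterhuizen, Aschenbruck and Streif [3], building on De Doná and Lévine [4], studied the *invariance barrier*, the part of the MRPI's boundary that lies strictly inside the constraints. They showed that it consists of extremals that end tangentially on the constraints. The end point fixes the adjoint, so the barrier can be found by backward integration. Their theorem assumes convex velocity sets and *finite determination*: safety over some finite horizon implies safety forever. The latter assumption concerns the unknown set itself and, as noted in [3], already fails for $\dot x=x+d$.

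Without it, boundary trajectories still exist and are still extremals; see Quincampoix [5], Cardaliaguet [6] and, for disturbances ranging over a ball, Kourliouros, Longo and Rasmussen [7]. What is lost is the terminal condition. The loss is serious, since for an undisturbed system in dimension two or more *every* trajectory is an extremal. Nor can one simply require the adjoint to vanish at infinity, a condition known to fail in optimal control [8]. For generic single-input planar systems, Maggiore, Rawn and Lehn [9] described the boundary through finitely many special points. We know of no substitute for the terminal condition in general.

In this paper we give two, in any dimension, for forward complete $C^1$ systems with regular constraints.

* Theorem 1 needs no genericity. If the part of the boundary that can be approached from a barrier point is bounded, it contains a point of ultimate tangentiality or a *critical extremal*: a recurrent extremal whose adjoint has nonpositive growth rate.
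* Theorem 2 concerns almost every amplitude of an affine disturbance term. It gives an integrability condition on the adjoint from a dense set of the barrier points adjacent to the interior. If that term ranges over a full ball, the condition holds from almost every barrier point, and the alternatives of Theorem 1 become sufficient outside countably many amplitudes.

Theorem 1 rests on an attraction estimate for invariant sets with no boundary regularity. Its closest relatives are the criteria of [10], for smooth boundaries in discrete time, and of [11], for contact Hamilton–Jacobi equations. Theorem 2 adapts Clarke's observation that almost all problems in a monotone family are calm [12, Sec. 6.4].

Sections 2 and 3 set up the problem. Sections 4 and 5 treat barrier trajectories and ultimate tangentiality, and Section 6 develops the conditions at infinity. The main results are in Section 7, followed by examples in Section 8 and a conclusion in Section 9.

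## 2. Constrained System Formulation

The system and constraints are

$$\dot x(t)=f(x(t),d(t)),\quad x(t)\in\mathbb R^n,\quad d\in\mathcal D,\tag{1}$$

$$g_i(x(t))\le0,\quad t\ge0,\quad i=1,\dots,p.\tag{2}$$

Let $\gamma=\max_i g_i$, $G=\{\gamma\le0\}$, $G_-=\{\gamma<0\}$, $G_0=\{\gamma=0\}$ and $\mathbb I(z)=\{i:g_i(z)=0\}$. We assume throughout:

* **(H1)** $\mathcal D$ consists of the measurable maps from $[0,\infty)$ to a nonempty compact set $D\subset\mathbb R^m$.
* **(H2)** $f$ and $\partial f/\partial x$ are continuous on $\mathbb R^n\times D$.
* **(H3)** Every solution of (1) exists on $[0,\infty)$.
* **(H4)** Each $g_i$ is $C^1$, and $\nabla g_i(z)\ne0$ for $z\in G_0$, $i\in\mathbb I(z)$.

The nonvanishing of the gradient is implicit in [3], where it is the final value of a nonzero adjoint.

A *relaxed disturbance* is a measurable map $\mu$ from $[0,\infty)$ to the probability measures on $D$. These form a set $\mathcal D_r\supset\mathcal D$. We write $f(x,\mu(t))$ for the average of $f(x,\cdot)$ under $\mu(t)$. A *trajectory* is a solution of $\dot x=f(x,\mu)$, and $x^{(\mu,y)}$ is the one with $x(0)=y$. Its *adjoint equation* is

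$$\dot\lambda=-\Big(\frac{\partial f}{\partial x}(x,\mu)\Big)^{\!\top}\lambda.\tag{3}$$

Gradients are row vectors, $L_fg_i(x,d)=\nabla g_i(x)f(x,d)$, and $\mathcal H^{n-1}$ is Hausdorff measure.

## 3. Some properties of the MRPI

We use the following standard facts on relaxation [13, Chs. IV, VI]. The bound on reachable sets that they require follows from (H3) by [14, Prop. 5.1].

**Proposition 1.** *With the weak-star topology, $\mathcal D_r$ is compact and metrisable, and $\mathcal D$ is dense in it. Every $x^{(\mu,y)}$ exists on $[0,\infty)$. The pair $(x,\lambda)$ depends continuously on $(\mu,y,\lambda(0))$, uniformly on bounded time intervals.*

**Definition 1.** The MRPI is
$$\mathcal M=\{y: x^{(d,y)}(t)\in G\ \text{ for all } t\ge0,\ d\in\mathcal D\}.$$

This is the largest robust positively invariant subset of $G$ [3, Prop. 1]. Restricting $t$ to $[0,T]$ gives a set $\mathcal M_T$, and finite determination means that $\mathcal M_T=\mathcal M$ for some $T<\infty$. We put $\mathcal C=\mathbb R^n\setminus\operatorname{int}\mathcal M$ and, for $\bar x\in\mathcal M$,

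$$K(\bar x)=\operatorname{cl}\{x^{(\mu,\bar x)}(t):t\ge0,\ \mu\in\mathcal D_r\},\qquad \Gamma(\bar x)=K(\bar x)\cap\partial\mathcal M.$$

Thus $\Gamma(\bar x)$ is the part of the boundary that can be approached from $\bar x$.

**Proposition 2.**

*(a) The sets $\mathcal M$ and $K(\bar x)\subset\mathcal M$ are closed, and no trajectory leaves either of them.*

*(b) A trajectory that is in $\mathcal C$ at some time is in $\mathcal C$ at all earlier times.*

*(c) $\mathcal M\cap G_0\subset\partial\mathcal M$.*

*Proof.* By Proposition 1, $\mathcal D$ may be replaced by $\mathcal D_r$ in Definition 1, and $\mathcal M$ is an intersection of closed sets. Concatenation of disturbances and continuity in $y$ give the rest of (a). The map $y\mapsto x^{(\mu,y)}(t)$ is a local diffeomorphism that sends $\mathcal M$ into itself. It therefore sends $\operatorname{int}\mathcal M$ into itself, which is (b). Part (c) follows from (H4). ∎

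## 4. The boundary of the MRPI

The invariance barrier is $[\partial\mathcal M]_-=\partial\mathcal M\cap G_-$.

**Definition 2.** A *barrier trajectory* is a trajectory that lies in $[\partial\mathcal M]_-$ on an interval $[0,\bar t)$, where either $\bar t=\infty$, or $0<\bar t<\infty$ and $x(\bar t)\in G_0$. An *extremal* is a trajectory together with a nonzero solution of (3) such that

$$\max_{d\in D}\lambda(t)^\top f(x(t),d)=\lambda(t)^\top f(x(t),\mu(t))=0\quad\text{for almost every }t.\tag{4}$$

An extremal is said to lie in a set if $x(t)$ does. Condition (4) says that the maximum vanishes for all $t$ and that $\lambda^\top f(x,\mu)$ has zero integral over every interval. Hence (4) passes to the limits of Proposition 1. This remains true if, along the sequence, its right-hand side is a constant tending to zero.

The next two propositions are essentially known [3, 5, 6]. We prove them under our assumptions.

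**Proposition 3.** *A barrier trajectory starts at every $\bar x\in[\partial\mathcal M]_-$. If $\mathcal M_T=\mathcal M$, there is one with $\bar t\le T$.*

*Proof.* Take $y_k\notin\mathcal M$ tending to $\bar x$, and trajectories $x_k$ from $y_k$ with $x_k(t_k)\notin G$. If $\mathcal M_T=\mathcal M$, take $t_k\le T$. Along a subsequence, $t_k\to t^*\in[0,\infty]$ and $x_k$ converges to a trajectory $x$ from $\bar x$. For $t<t^*$ and large $k$ we have $x_k(t)\notin\mathcal M$, so $x(t)\in\partial\mathcal M$. If $t^*<\infty$, then $x(t^*)\in G_0$. Let $\bar t$ be the first time at which $x$ meets $G_0$, or $\infty$ if there is none. ∎

**Proposition 4.** *Every barrier trajectory, with any disturbance that generates it, is an extremal on $[0,\bar t)$.*

*Proof.* Let $0<T<\bar t$. All points reachable from $x(0)$ lie in $\mathcal M$, and $x(T)\in\partial\mathcal M$. By Theorem 3(b) of the appendix, the set of unit vectors $\lambda(0)$ for which (4) holds on $[0,T]$ is nonempty. These sets are compact and decrease with $T$, so they have a common point. ∎

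## 5. Ultimate tangentiality

We need the terminal condition of [3] also for trajectories with an infinite past.

**Proposition 5.** *Let $x$ be a trajectory in $\mathcal M$, defined on $[t_1,\bar t]$ with $t_1<\bar t$ or on $(-\infty,\bar t]$, with $z=x(\bar t)\in G_0$. Then $x$ lies in $\partial\mathcal M$. For every $i\in\mathbb I(z)$ it is an extremal with*

$$\lambda(\bar t)=\nabla g_i(z)^\top,\qquad\max_{d\in D}L_fg_i(z,d)=0.\tag{5}$$

*Proof.* The first claim follows from Proposition 2(b),(c). Since $x(t_1)\in\mathcal M$, the value $g_i(z)=0$ is the largest that $g_i$ takes on any trajectory from $x(t_1)$. Theorem 3(a) with $\varphi=g_i$ gives (4), and $\lambda\neq0$ by (H4). The maximum in (4) is continuous in $t$, so it vanishes at $\bar t$. For an infinite past, let $t_1\to-\infty$. ∎

## 6. Conditions at infinity

### 6.1 Critical extremals

**Definition 3.** An extremal on $[0,\infty)$ is *critical* if the curve $(x,\lambda/|\lambda|)$ returns arbitrarily close to its initial value at arbitrarily large times, and
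$$\lim_{t\to\infty}\frac1t\log|\lambda(t)|\ \text{ exists and is}\ \le0.$$

Examples are constant or periodic trajectories that are extremals with $\lambda(t+\tau)=\kappa\lambda(t)$, where $\tau$ is a period and $0<\kappa\le1$.

In this subsection we fix $\bar x\in[\partial\mathcal M]_-$ and assume that $\Gamma=\Gamma(\bar x)$ is bounded, hence compact. The set $K=K(\bar x)$ may be unbounded. Write
$$\rho(y)=\operatorname{dist}(y,K),\qquad\Gamma_r=\{y:\operatorname{dist}(y,\Gamma)\le r\}.$$

Given $T\ge1$, let $Q$ be a closed ball that contains all trajectories from $\Gamma_2$ up to time $T+1$. Let $L$ bound $\|\partial f/\partial x\|$ on $Q\times D$, and put $E=e^{L(T+1)}$. A point of $K$ nearest to $y\in\Gamma_1$ lies in $\Gamma_2$, and its trajectories stay in $K$. Gronwall's inequality therefore gives

$$\rho(x^{(\mu,y)}(t))\le E\rho(y),\qquad y\in\Gamma_1,\quad 0\le t\le T+1.\tag{6}$$

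The key step is that growth of all adjoints in $\Gamma$ draws unsafe trajectories towards $K$.

**Proposition 6.** *Let $T\ge1$, and suppose that every extremal on $[0,T]$ lying in $\Gamma$ satisfies $|\lambda(T)|>4|\lambda(0)|$. Then there is $r\in(0,1]$ such that, for all $y\in\Gamma_r$ and $\mu\in\mathcal D_r$,*

$$x^{(\mu,y)}(T)\notin\mathcal M\quad\Longrightarrow\quad\rho(x^{(\mu,y)}(T))\le\tfrac12\rho(y).\tag{7}$$

*Proof.* Suppose not. Then there are $y_k\in\Gamma_{1/k}$ and $\mu_k$ such that $z_k=x^{(\mu_k,y_k)}(T)\notin\mathcal M$ and $\rho(z_k)>\rho(y_k)/2$. By (6), $\rho(y_k)>0$ and $\rho(z_k)\to0$. We may assume that $z_k\to z\in K\cap\mathcal C=\Gamma$.

*Step 1: a localised maximisation.* For $j\ge2$ choose a smooth $\psi_j:\mathbb R\times\mathbb R^n\to[0,1]$ that equals $1$ near $(T,z)$ and vanishes outside the ball of radius $1/j$ about $(T,z)$. Choose $N_j$ so large that
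$$E/N_j\le1/j,\qquad 2E^2\|\nabla\psi_j\|_\infty/N_j\le1/j.$$
On the compact set $[0,T+1]\times\Gamma_1\times\mathcal D_r$ define, with $x=x^{(\mu,y)}$,
$$J_j(t,y,\mu)=\psi_j(t,x(t))\,\rho(x(t))-\tfrac14\rho(y)-N_j\rho(y)^2.$$
By (6), $J_j\le E\rho(y)-N_j\rho(y)^2$. So $J_j>0$ forces $0<\rho(y)<E/N_j$, and it also forces $\psi_j(t,x(t))>0$. For large $k$,
$$J_j(T,y_k,\mu_k)>\tfrac14\rho(y_k)-N_j\rho(y_k)^2>0.$$
Hence $a_j=\max J_j$ lies in $(0,E^2/N_j]$.

*Step 2: smoothing.* Mollify $\rho$ to obtain a smooth $\rho_j$ with $|\nabla\rho_j|\le1$ and $|\rho_j-\rho|\le a_j/3$. Put $\varphi_j=\psi_j\rho_j$. Let $(t_j,\hat y_j,\hat\mu_j)$ maximise
$$\varphi_j(t,x(t))-\tfrac14\rho(y)-N_j\rho(y)^2$$
over the same compact set, and let $x_j$ be its trajectory. At this point $J_j\ge a_j/3>0$. By Step 1 and (6),
$$|(t_j,x_j(t_j))-(T,z)|\le\frac1j,\qquad 0<\rho(\hat y_j)<\frac1j,\qquad|\rho_j(x_j(t_j))|\le\frac{2E^2}{N_j}.$$
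Along a subsequence, $(\hat y_j,\hat\mu_j)$ converges. The limit trajectory starts in $K$ and is at $z$ at time $T$, so by Proposition 2 it lies in $\Gamma$ on $[0,T]$. In particular, $\hat y_j$ is interior to $\Gamma_1$ for large $j$.

*Step 3: the adjoint.* Let $\lambda_j$ solve (3) along $x_j$ with $\lambda_j(t_j)=\nabla_x\varphi_j(t_j,x_j(t_j))^\top$. Since $0<t_j<T+1$, Theorem 3(a) gives (4) on $[0,t_j]$ with right-hand side $h_j=-\partial_t\varphi_j(t_j,x_j(t_j))$. By the choice of $N_j$,
$$|h_j|\le1/j,\qquad|\lambda_j(t_j)|\le1+1/j.$$

The gradient of $y\mapsto\varphi_j(t_j,x^{(\hat\mu_j,y)}(t_j))$ at $\hat y_j$ is $\lambda_j(0)^\top$. Let $b_j\in K$ be nearest to $\hat y_j$. We have $\rho(y)\le|y-b_j|$, with equality at $\hat y_j\ne b_j$. So $\hat y_j$ is a local maximiser of
$$\varphi_j(t_j,x^{(\hat\mu_j,y)}(t_j))-\tfrac14|y-b_j|-N_j|y-b_j|^2,$$
which is differentiable there. This gives $|\lambda_j(0)|=\frac14+2N_j\rho(\hat y_j)\ge\frac14$.

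Finally, $|\lambda_j(0)|\le2E$ by (3), so we may pass to the limit along a further subsequence. We obtain an extremal on $[0,T]$ in $\Gamma$ with $|\lambda(T)|\le1\le4|\lambda(0)|$, contrary to the hypothesis. ∎

The next proof combines a choice of times in the manner of Pliss [15] with a standard ergodic argument [16].

**Proposition 7.** *Suppose that for arbitrarily large $T$ some extremal on $[0,T]$ lies in $\Gamma$ and satisfies $|\lambda(T)|\le4|\lambda(0)|$. Then $\Gamma$ contains a critical extremal.*

*Proof.* Let $L_0$ bound $\|\partial f/\partial x\|$ on $\Gamma\times D$. Along an extremal in $\Gamma$, the function $a(t)=\log(|\lambda(t)|/|\lambda(0)|)$ is $L_0$-Lipschitz. For one of the given extremals put $\delta=T^{-1/2}$, and let $s$ maximise $a(t)-\delta t$ on $[0,T]$. Then $\delta s\le a(s)\le\log4+L_0(T-s)$, so
$$(L_0+\delta)(T-s)\ge\sqrt T-\log4.$$
Thus $T-s\to\infty$ as $T\to\infty$. Also $|\lambda(s+t)|\le e^{\delta t}|\lambda(s)|$ for $0\le t\le T-s$. Shift time by $s$, normalise the adjoint and pass to a limit. The result is an extremal on $[0,\infty)$ in $\Gamma$ with $|\lambda(t)|\le|\lambda(0)|=1$.

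Let $\Sigma$ be the set of triples $(\mu,y,\lambda(0))$ with $|\lambda(0)|=1$ that generate an extremal on $[0,\infty)$ in $\Gamma$. It is compact and metrisable. Shifting time by one and renormalising defines a continuous map $S:\Sigma\to\Sigma$. The function $\phi=\log|\lambda(1)|$ is continuous on $\Sigma$, and
$$\sum_{l=0}^{k-1}\phi\circ S^l=\log|\lambda(k)|.$$

These sums are nonpositive at the triple just found. A weak limit of the empirical measures of its orbit is therefore an $S$-invariant probability measure with $\int\phi\le0$. By Birkhoff's theorem, $k^{-1}\log|\lambda(k)|$ converges almost everywhere to a function with the same integral. That function is nonpositive on a set of positive measure. By Poincaré's theorem, almost every point of this set is recurrent. Since $a$ is Lipschitz, such a point generates a critical extremal. ∎

**Proposition 8.** *Suppose that $\Gamma$ contains no critical extremal. Then $\Gamma$ meets $G_0$, and there are $C,\alpha>0$ such that $\gamma(x^{(\mu,y)}(t))\le Ce^{-\alpha t}$ for all $y$ near $\bar x$, all $\mu\in\mathcal D_r$ and all $t\ge0$.*

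*Proof.* By Propositions 7 and 6, (7) holds for some $T$ and $r$. Since $K\cap\mathcal C=\Gamma$, compactness gives $r'\in(0,r]$ such that every point of $Q\cap\mathcal C$ with $\rho\le r'$ lies in $\Gamma_r$.

Let $y\in\Gamma_{r'}$ and $x=x^{(\mu,y)}$, and suppose that $x(t)\notin\mathcal M$. Then $x(kT)\notin\mathcal M$ for $kT\le t$. By induction on such $k$, using (7), we get $x(kT)\in\Gamma_r$ and $\rho(x(kT))\le2^{-k}\rho(y)$. With (6) this yields

$$x(t)\notin\mathcal M\quad\Longrightarrow\quad x(t)\in Q\ \text{ and }\ \rho(x(t))\le E\,2^{-\lfloor t/T\rfloor}\rho(y).\tag{8}$$

The function $\gamma$ is Lipschitz on bounded sets and nonpositive on $\mathcal M\supset K$, so the exponential bound follows.

Suppose that $\Gamma\cap G_0=\emptyset$. Then $K\subset G_-$ by Proposition 2(c), so $\rho$ has a positive lower bound on the compact set $Q\setminus G_-$. By (8), for $y$ close enough to $\bar x$, every trajectory from $y$ is at each time in $\mathcal M$ or in $G_-$. All such $y$ then belong to $\mathcal M$, which contradicts $\bar x\in\partial\mathcal M$. ∎

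### 6.2 Integrability of the adjoint

To obtain a condition on the barrier trajectory itself, we single out an affine disturbance term with amplitude $\varepsilon\in[0,\varepsilon_0]$:

$$\dot x=f(x,d)+\varepsilon B(x)w,\qquad w(t)\in W.\tag{9}$$

* **(H5)** $B:\mathbb R^n\to\mathbb R^{n\times q}$ is $C^1$, the set $W\subset\mathbb R^q$ is compact, convex and contains $0$, and (H3) holds for (9) with $\varepsilon=\varepsilon_0>0$.

No rank condition is imposed on $B$, and $f$ need not depend on $d$. We speak of the *ball case* when $B=I$ and $W$ is the closed unit ball.

For each $\varepsilon$, (9) is a system of the form (1), with sets $\mathcal M^\varepsilon$ and $\mathcal C^\varepsilon$. Its trajectories are the solutions of $\dot x=f(x,\mu)+B(x)u$ with $u(t)\in\varepsilon W$. Since $\varepsilon W+\delta W=(\varepsilon+\delta)W$ and $0\in W$, the set $\mathcal C^\varepsilon$ increases with $\varepsilon$. Put
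$$\sigma(x,\lambda)=\max_{w\in W}\lambda^\top B(x)w\ \ge0.$$

**Definition 4.** Let $\varepsilon<\varepsilon_0$. A point $\bar x\in[\partial\mathcal M^\varepsilon]_-$ is *calm* if there are a unit vector $\nu$ and a number $s\ge0$ such that

$$\nu^\top(y-\bar x)\ge-s\delta-o(|y-\bar x|+\delta)\tag{10}$$

as $(y,\delta)\to(\bar x,0)$ with $\delta\ge0$ and $y\in\mathcal C^{\varepsilon+\delta}$.

In words, $\nu$ is an outward normal, and the barrier recedes at speed at most $s$ as the amplitude grows.

**Proposition 9.** *Assume (H5). Every barrier trajectory from a calm point is an extremal of (9) with $\lambda(0)=\nu$ and $\int_0^{\bar t}\sigma(x,\lambda)\,dt\le s$.*

*Proof.* Let $\lambda$ solve the adjoint equation of (9) with $\lambda(0)=\nu$, and fix $0<T<\bar t$. Apply a variation (A.1) of the appendix to (9), holding $x(T)\in\mathcal C^\varepsilon$ fixed. By Proposition 2(b), the varied initial point lies in $\mathcal C^\varepsilon$. So (10) with $\delta=0$ gives $\nu^\top\partial_\theta x(0)\ge0$. By (A.2) we have $\Lambda(\mu',v)\le0$ for all variations, and Lemma 1 gives (4) on $[0,T]$.

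Next choose a measurable $w(t)\in W$ that attains $\sigma(x(t),\lambda(t))$. Add $\delta B(x)w(t)$ to the right-hand side, again holding $x(T)$ fixed. For small $\delta>0$ the solution $x_\delta$ is a trajectory at amplitude $\varepsilon+\delta$ that ends in $\mathcal C^{\varepsilon+\delta}$. Hence $x_\delta(0)\in\mathcal C^{\varepsilon+\delta}$. The computation that gives (A.2) now gives
$$\nu^\top(x_\delta(0)-\bar x)=-\delta\int_0^T\sigma(x,\lambda)\,dt+o(\delta).$$
As $|x_\delta(0)-\bar x|=O(\delta)$, (10) bounds the integral by $s$. Let $T\to\bar t$. ∎

**Proposition 10.** *Assume (H5). For almost every $\varepsilon$, calm points are dense in $\partial(\operatorname{int}\mathcal M^\varepsilon)\cap G_-$. They include $\mathcal H^{n-1}$-almost every barrier point that lies on a closed ball of positive radius contained in $\mathcal M^\varepsilon$.*

*Proof.* We may assume $G\neq\mathbb R^n$. The function $\Delta(y,\varepsilon)=\operatorname{dist}(y,\mathcal C^\varepsilon)$ is Lipschitz in $y$ and nonincreasing in $\varepsilon$, hence Borel. Let
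$$s(y,\varepsilon)=\limsup_{\delta\downarrow0}\frac{\Delta(y,\varepsilon)-\Delta(y,\varepsilon+\delta)}{\delta}.$$
By monotonicity we may restrict to $\delta=1/k$, so $s$ is Borel. For each $y$ it is finite for almost every $\varepsilon$. By Tonelli's theorem, $Z=\{y:s(y,\varepsilon)=\infty\}$ is a null set for almost every $\varepsilon$. Fix such an $\varepsilon$.

Let $y_0\in\operatorname{int}\mathcal M^\varepsilon\setminus Z$, and suppose that $\bar x\in G_-$ is a point of $\mathcal C^\varepsilon$ nearest to $y_0$. For $y\in\mathcal C^{\varepsilon+\delta}$,
$$|y-y_0|\ge\Delta(y_0,\varepsilon+\delta)\ge|\bar x-y_0|-s(y_0,\varepsilon)\,\delta-o(\delta).$$
Expanding the left side at $\bar x$ gives (10) with $\nu=(\bar x-y_0)/|\bar x-y_0|$, so $\bar x$ is calm. We can take $y_0$ arbitrarily close to any point of $\partial(\operatorname{int}\mathcal M^\varepsilon)\cap G_-$, and this proves density.

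Let $F_r$ be the set of barrier points that are not calm and lie on a closed ball of radius $r$ in $\mathcal M^\varepsilon$. For $x\in F_r$ choose such a ball, with centre $x-r\nu_x$. For $0<\theta\le r/2$, the point $y_\theta(x)=x-\theta\nu_x$ has $x$ as a nearest point in $\mathcal C^\varepsilon$. It therefore belongs to $Z_\theta=Z\cap\{\Delta(\cdot,\varepsilon)=\theta\}$.

Any $x'\in F_r$ lies outside the open ball, so $\nu_x^\top(x-x')\le|x-x'|^2/(2r)$. Adding the same inequality with $x$ and $x'$ exchanged gives
$$(x-x')^\top(y_\theta(x)-y_\theta(x'))\ge\tfrac12|x-x'|^2.$$
Hence $F_r$ is a Lipschitz image of a subset of $Z_\theta$. By the coarea formula [17], $\mathcal H^{n-1}(Z_\theta)=0$ for almost every $\theta$. So $\mathcal H^{n-1}(F_r)=0$, and we take the union over $r=1/k$. ∎

**Proposition 11.** *Assume (H5) in the ball case.*

*(a) For almost every $\varepsilon$, calm points are dense in $[\partial\mathcal M^\varepsilon]_-$ and include $\mathcal H^{n-1}$-almost all of it.*

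*(b) For all but countably many $\varepsilon$, $\Gamma(\bar x)$ is empty for every $\bar x\in\operatorname{int}\mathcal M^\varepsilon$.*

*Proof.* We begin with a steering property. Fix a closed ball $Q$, and let $L$ bound $\|\partial f/\partial x\|$ on $Q\times D$. Speeds are bounded on $Q$. So there are $h>0$ and a small ball $O$ about the centre of $Q$ such that any trajectory of duration at most $h$ with one end in $O$ stays within half the radius of $Q$ from the centre. Given such a trajectory of duration $h$ and amplitude $\varepsilon$, move that end within $O$ by $\xi$, by adding an affine function of $t$ that vanishes at the other end. The result is a trajectory at amplitude $\varepsilon+C|\xi|$, where $C=L+1/h$.

Let $e(y)=\sup(\{0\}\cup\{\varepsilon\le\varepsilon_0:y\in\mathcal M^\varepsilon\})$. Then $e\ge\varepsilon$ on $\mathcal M^\varepsilon$ and $e\le\varepsilon$ off it. Take $Q\subset G_-$ and $y,y'\in O$. A trajectory from $y$ can leave $G$ only after time $h$, so moving its initial point to $y'$ shows that $e(y')\le e(y)+C|y-y'|$. Thus $e$ is locally Lipschitz on $G_-$. In particular, $e\le\varepsilon$ on $\mathcal C^\varepsilon\cap G_-$ and $e=\varepsilon$ on $[\partial\mathcal M^\varepsilon]_-$.

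We also note that any function on an open subset of $\mathbb R^n$ has only countably many local extreme values. Indeed, each is its maximum or minimum on a ball with rational centre and radius.

(a) By Rademacher's theorem and the coarea formula, for almost every $\varepsilon$ the function $e$ has a nonzero gradient at $\mathcal H^{n-1}$-almost every point of $G_-\cap\{e=\varepsilon\}$. At a barrier point $\bar x$ of this kind, the inequality $e(y)\le\varepsilon+\delta$ gives (10) with $s=1/|\nabla e(\bar x)|$ and $\nu=-s\nabla e(\bar x)^\top$. If $\varepsilon$ is not a local maximum value of $e|_{G_-}$, every barrier point is a limit of points of $G_-$ with $e>\varepsilon$. These are interior to $\mathcal M^\varepsilon$, so density follows from Proposition 10.

(b) Let $\varepsilon<\varepsilon_0$, $\bar x\in\operatorname{int}\mathcal M^\varepsilon$ and $z\in\Gamma(\bar x)$. Centre $Q$ at $z$, with $\bar x\notin Q$. Trajectories from $\bar x$ end arbitrarily close to $z$, and there are points outside $\mathcal M^\varepsilon$ arbitrarily close to $z$. Moving the end points onto these shows that $\bar x\notin\mathcal M^{\varepsilon'}$ for every $\varepsilon'>\varepsilon$. So $e(\bar x)=\varepsilon$, while $e\ge\varepsilon$ near $\bar x$. Hence $\varepsilon$ is a local minimum value of $e$. ∎

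## 7. Construction of the invariance barrier

We can now state the main results.

**Theorem 1.** *Assume (H1)–(H4), and let $\bar x\in[\partial\mathcal M]_-$.*

*(a) A barrier trajectory starts at $\bar x$. Every barrier trajectory, with any disturbance that generates it, has a nonzero adjoint satisfying (3) and (4) on $[0,\bar t)$. If $\bar t<\infty$, then for each $i\in\mathbb I(x(\bar t))$ there is such an adjoint satisfying (5).*

*(b) If $\Gamma(\bar x)$ is bounded, as it is whenever $G$ is bounded, at least one of the following holds:*

* *(i) a trajectory from $\bar x$ reaches $G_0$ in finite time, and is then an extremal in $\partial\mathcal M$ satisfying (5);*
* *(ii) $\Gamma(\bar x)$ contains an extremal on $(-\infty,0]$ that ends in $G_0$ and satisfies (5);*
* *(iii) $\Gamma(\bar x)$ contains a critical extremal.*

*(c) Consider the levels $c\in\mathbb R$ for which the constraints $g_i-c\le0$ satisfy (H4). For all but countably many of them, (i) or (iii) holds at every barrier point with bounded $\Gamma(\bar x)$.*

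*Proof.* Part (a) consists of Propositions 3, 4 and 5.

(b) The description of the trajectory in (i) is Proposition 5. Suppose that (i) and (iii) fail. Proposition 8 gives $z\in\Gamma\cap G_0$. Write $z=\lim x_k(t_k)$, with trajectories $x_k$ from $\bar x$. If $(t_k)$ had a bounded subsequence, Proposition 1 would give (i). So $t_k\to\infty$.

For large $k$, let $s_k\le t_k$ be maximal such that $x_k([t_k-s_k,t_k])\subset\Gamma_1$. Suppose that $(s_k)$ has a bounded subsequence. In the limit we obtain a trajectory in $K$ that ends at $z$ and starts at distance $1$ from $\Gamma$. By Proposition 2(b) it starts in $\Gamma$, a contradiction. So $s_k\to\infty$. A diagonal argument applied to $x_k(t_k+\cdot)$ gives a trajectory on $(-\infty,0]$ in $K$ that ends at $z$. Proposition 5 now gives (ii).

(c) The function
$$V(y)=\limsup_{t\to\infty}\ \sup_{\mu\in\mathcal D_r}\gamma(x^{(\mu,y)}(t))\in[-\infty,\infty]$$
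does not depend on $c$. Suppose that at level $c$ both (i) and (iii) fail at a barrier point $\bar x$ with bounded $\Gamma(\bar x)$. The sequence found in (b) has $\gamma(x_k(t_k))\to c$ and $t_k\to\infty$, so $V(\bar x)\ge c$. Proposition 8, applied to $\gamma-c$, gives $V\le c$ near $\bar x$. Thus $c$ is one of the countably many local maximum values of $V$. ∎

**Theorem 2.** *Assume (H1)–(H5) and consider (9).*

*(a) For almost every $\varepsilon\in(0,\varepsilon_0)$ there is a dense subset $P^\varepsilon$ of $\partial(\operatorname{int}\mathcal M^\varepsilon)\cap G_-$ with the following property. Every barrier trajectory from $P^\varepsilon$ either ends in $G_0$ with (5), or is an extremal on $[0,\infty)$ with*

$$\int_0^\infty\max_{w\in W}\lambda(t)^\top B(x(t))\,w\;dt<\infty.\tag{11}$$

*The set $P^\varepsilon$ contains $\mathcal H^{n-1}$-almost every barrier point that lies on a closed ball of positive radius contained in $\mathcal M^\varepsilon$.*

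*(b) In the ball case, for almost every $\varepsilon$, $P^\varepsilon$ is dense in the whole barrier and contains $\mathcal H^{n-1}$-almost all of it. Condition (11) then reads $\int_0^\infty|\lambda|\,dt<\infty$, and it implies $\lambda(t)\to0$ if the trajectory is bounded.*

*(c) In the ball case, for all but countably many $\varepsilon$, a point $\bar x\in\mathcal M^\varepsilon\cap G_-$ with bounded $\Gamma(\bar x)$ lies on the barrier if and only if one of (i)–(iii) holds.*

*Proof.* Let $P^\varepsilon$ be the set of calm points. By (10) with $\delta=0$, such a point $\bar x$ has $\bar x-\theta\nu\in\operatorname{int}\mathcal M^\varepsilon$ for small $\theta>0$, so it lies in $\partial(\operatorname{int}\mathcal M^\varepsilon)$. Propositions 9 and 10 give (a), and Proposition 11(a) gives the first claim of (b). Along a bounded trajectory, (3) bounds $|\dot\lambda|$ by a multiple of $|\lambda|$. Then $\lambda$ and $\dot\lambda$ are both integrable, so $\lambda\to0$.

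In (c), necessity is Theorem 1(b). Each of (i)–(iii) makes $\Gamma(\bar x)$ nonempty, so sufficiency is Proposition 11(b). ∎

**Remark 1.** If the sets $f(x,D)$ are convex, Filippov's lemma shows that every trajectory is generated by some $\bar d\in\mathcal D$. If also $\mathcal M_T=\mathcal M$, Proposition 3 gives (i) at every barrier point. Choosing the single value $\bar d(\bar t)$ as a maximiser in (5), we recover [3, Thm. 1] from Theorem 1(a).

**Remark 2.** Alternative (iii) can be excluded without knowing $\mathcal M$. Let $G$ be compact, and write $A=\frac{\partial f}{\partial x}(x,d)$. Suppose that some symmetric positive definite $P$ satisfies $\lambda^\top(AP+PA^\top)\lambda<0$ whenever $x\in G$, $\lambda\ne0$ and $\lambda^\top f(x,d)=\max_{d'\in D}\lambda^\top f(x,d')=0$. Along an extremal, $\mu(t)$ is carried by such $d$, so by compactness $\lambda^\top P\lambda$ grows exponentially. By Theorem 1(c), for all but countably many $c\le0$ at which (H4) holds, the whole barrier consists of extremals ending in ultimate tangentiality.

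These results extend the procedure of [3] as follows.

1. Integrate the extremal equations backwards from the points that satisfy (5).
2. Find the critical extremals in $G$. If there are none and $G$ is bounded, Step 1 covers the barrier, except possibly at countably many constraint levels.
3. For (9), add the extremals that remain in $G_-$ and satisfy (11). For almost every $\varepsilon$, the closure of all the curves found contains $\partial(\operatorname{int}\mathcal M^\varepsilon)\cap G_-$.
4. Discard the arcs that do not bound the MRPI. This is still needed, since (5) and (11) alone do not place an arc on its boundary.

## 8. Examples

### 8.1 Linearised inverted pendulum

Let $\dot x_1=x_2$ and $\dot x_2=x_1+\varepsilon w$, with $|w|\le1$, $\varepsilon>0$ and $g_1=x_1$. The disturbance $w\equiv1$ maximises $x_1(t)$ for every $t$, and solving the equation gives
$$\mathcal M^\varepsilon=\{x_1\le0,\ x_1+x_2\le-\varepsilon\}.$$
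The only point of ultimate tangentiality is the origin, which is not in $\mathcal M^\varepsilon$. So no barrier trajectory ends as in [3].

The adjoints are $\lambda=c_1e^{-t}(1,1)^\top+c_2e^{t}(1,-1)^\top$. Condition (11) says that $\lambda_2$ is integrable, so $c_2=0$. Then (4) gives $w=\operatorname{sign}c_1$ and $x_1+x_2=-\varepsilon\operatorname{sign}c_1$. For $c_1<0$ the trajectories tend to $(\varepsilon,0)\notin G$. For $c_1>0$ those in $G_-$ fill exactly the barrier. They tend to $(-\varepsilon,0)$, which carries a constant critical extremal.

### 8.2 A barrier with growing adjoint

Let $d\in[0,1]$, $g_1=x_1-1$ and
$$\dot x_1=(1-d)(x_2-2x_1)+d\sin x_1,\qquad\dot x_2=-x_2-d.$$
The quadrant $\{x_1\le0,\ x_2\le0\}$ is invariant, and within it $x_1<0$ is preserved. From $0<x_1\le1$, the disturbance $d=1$ drives $x_1$ towards $\pi$. From $x_2>0$, the disturbance $d=0$ gives
$$x_1(t)=x_2(0)e^{-t}+(x_1(0)-x_2(0))e^{-2t},$$
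which becomes positive. Hence $\mathcal M$ is the quadrant.

Let $\bar x=(\bar x_1,0)$ with $\bar x_1<0$. The only barrier trajectory from $\bar x$ has $d=0$ and tends to the origin. Condition (4) forces $\lambda$ to be a positive multiple of $(0,e^t)^\top$. Writing $d=\frac12+\varepsilon w$ with $|w|\le1$, we see that at $\varepsilon=\frac12$ condition (11) fails on a whole ray of the barrier. So "almost every" cannot be replaced by "every" in Theorem 2(a).

Theorem 1(b) still applies. From $\bar x$ we have $-1\le x_2\le0$, and $-k\pi\le x_1\le0$ for any integer $k\ge|\bar x_1|/\pi$, so $\Gamma(\bar x)$ is bounded. It contains the origin, and hence also $(0,-1)$. There $d=1$ and $\lambda=(e^{-t},0)^\top$ give a constant critical extremal. The origin carries none, because resting there requires $d=0$, for which the Jacobian is Hurwitz. So in (iii) one cannot replace $\Gamma(\bar x)$ by the limit set of a barrier trajectory from $\bar x$.

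### 8.3 Two borderline cases

Let $\dot x_1=x_2-2x_1$ and $\dot x_2=-x_2-d$, with $d\in[0,1]$ and $g_1=x_1$. The MRPI is the same quadrant. From the same $\bar x$, no trajectory reaches $G_0$. The Jacobian is constant and Hurwitz, so there is no critical extremal. Only (ii) holds, with the trajectory at rest at the origin. Thus (ii) cannot be dropped from Theorem 1(b), and exceptional levels occur in Theorem 1(c).

Finally, let $\dot x=\sin^2x-d$, with $d\in[0,1]$ and $g_1=x-1$. Then $\mathcal M=(-\infty,0]$ and $\Gamma(0)=\{0\}$. Only (iii) holds, and the adjoint is constant. So the inequality in Definition 3 cannot be made strict.

## 9. Conclusion

For forward complete $C^1$ systems with regular constraints, we have described the invariance barrier without convexity or finite determination. Where the approachable part of the boundary is bounded, it contains a tangential contact with the constraints or a critical extremal. For almost every amplitude of an affine disturbance term, the integrability condition (11) takes the place of the terminal condition on a dense set of the barrier points adjacent to the interior. The examples show that the exceptional levels and amplitudes cannot be removed.

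## Appendix A. The Maximum Principle

We derive the two forms of the classical principle [13, 18] that are used above. Let $x=x^{(\mu,y)}$ on $[0,T]$, with $T>0$, and let $\lambda$ solve (3). For $\mu'\in\mathcal D_r$ and $v\in L^\infty(0,T)$ put
$$\Lambda(\mu',v)=\int_0^T\lambda^\top\big[f(x,\mu')-f(x,\mu)+vf(x,\mu)\big]\,dt.$$
Given finitely many pairs $(\mu_j,v_j)$ and small $\theta_j\ge0$, consider

$$\dot x_\theta=\Big(1+\sum_j\theta_jv_j\Big)\,f\Big(x_\theta,\ \mu+\sum_j\theta_j(\mu_j-\mu)\Big).\tag{A.1}$$

After a change of time, $x_\theta$ is a trajectory of duration $T+\sum_j\theta_j\int_0^Tv_j\,dt$. With either end point held fixed, it exists for small $\theta$ and is $C^1$ in $\theta$. Differentiating $\lambda^\top\partial_{\theta_j}x$ in time gives, at $\theta=0$,

$$\lambda(T)^\top\partial_{\theta_j}x(T)-\lambda(0)^\top\partial_{\theta_j}x(0)=\Lambda(\mu_j,v_j).\tag{A.2}$$

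**Lemma 1.** *If $\Lambda(\mu',v)\le h\int_0^Tv\,dt$ for all $(\mu',v)$, then (4) holds on $[0,T]$ with right-hand side $h$.*

*Proof.* Taking $\mu'=\mu$ and arbitrary $v$ gives $\lambda^\top f(x,\mu)=h$ almost everywhere. Now take $v=0$, and let $\mu'$ be the point mass at $d$ on an arbitrary interval and $\mu$ elsewhere. This gives $\lambda^\top f(x,d)\le h$ for all $t$ and $d$. ∎

**Theorem 3 (Maximum Principle).**

*(a) Let $\varphi$ be $C^1$, and let $(T,\mu)$ maximise $\varphi(t,x^{(\mu',y)}(t))$ over $\mu'\in\mathcal D_r$ and $t$ near $T$. Then the adjoint with $\lambda(T)=\nabla_x\varphi(T,x(T))^\top$ satisfies (4) with right-hand side $-\partial_t\varphi(T,x(T))$.*

*(b) If $x(T)$ is not interior to the set of all points reachable from $y$, then some nonzero adjoint satisfies (4) on $[0,T]$.*

*Proof.* Hold $x(0)$ fixed. In (a), optimality and (A.2) give $\Lambda(\mu',v)+\partial_t\varphi\int_0^Tv\,dt\le0$, and Lemma 1 applies.

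For (b), the vectors $\xi(\mu',v)=\partial_\theta x(T)$ depend affinely on $(\mu',v)$, so they form a convex set containing $0$. Suppose that $0$ is interior to it. Then $0$ is interior to a simplex with vertices $\xi(\mu_j,v_j)$, $j=0,\dots,n$. Let $b(\xi)$ denote barycentric coordinates. As $\eta\downarrow0$, the continuous maps
$$\xi\mapsto\big(x_{\eta b(\xi)}(T)-x(T)\big)/\eta$$
converge uniformly to the identity on the simplex. By Brouwer's theorem their images contain a neighbourhood of $0$ for small $\eta$, contrary to the hypothesis. So some $\lambda(T)\ne0$ satisfies $\lambda(T)^\top\xi(\mu',v)\le0$ for all $(\mu',v)$. Now apply (A.2) and Lemma 1. ∎
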